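# How Much Rerouting Can a Black-Box LLM Audit Force?

Claude

*Autonomous unpublished manuscript*

## Abstract

An API provider that knows how it will be audited can serve a cheap substitute, redesign its sampler, and call the advertised model only when necessary. We determine how often it is necessary when the substitute's logits carry small, independent Gaussian errors of scale σ. We give an explicit limit for the least rerouting rate that evades every audit, in terms of the query budget, the number of repetitions per prompt and the decoding rule. The formula covers temperature, greedy, top-K, nucleus and min-p sampling, and we construct a matching test and provider. With a bounded number of repetitions, an audit can force rerouting only on tokens that are nearly forbidden by truncation. Without truncation, a provider that never reroutes survives every such audit of fewer than exp((4π² − o(1))/σ²) tokens. This bound is uniform over all vocabulary sizes and error covariances, and its constant is optimal.

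## 1 Introduction

Users of a hosted open-weight model cannot see which weights answer their requests. Model equality tests compare the returned text with a local reference (Gao et al., 2025). Zhu et al. (2025) ask that such a test be accurate, economical and robust to a dishonest provider. Their Rank-based Uniformity Test (RUT) sends each natural prompt once, so its queries resemble ordinary traffic.

Zhu et al. leave open what happens when the provider knows the method and reroutes selectively. A provider that reroutes everything passes any valid test, so robustness is a quantitative matter. *What fraction of the honest work can an audit force the provider to do?*

We answer this question in a Gaussian model of quantization error, optimizing over all tests and all providers. Suppose an audit visits n contexts and sees at most k samples at each. Put R = σ√(2 log n). Table 1 summarizes the answer.

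| Decoding | Repetitions k | Least rerouting that evades every audit |
|---|---|---|
| Any truncation rule | fixed | The probability that an honest answer is within distance R of being forbidden |
| Any truncation rule, or none | γ/σ² | The share of traffic with γv_R > 1, for the variance proxy v_R of Section 5.1 |
| No truncation, any vocabulary | fixed | At most exp(−(2π² − o(1))/σ²) for unlimited n, and zero if R < 2√2π |

*Table 1: The value of the audit game as σ → 0.*

Our contributions are:

1. **The value of the audit game.** Theorem 1 gives the limiting trade-off between queries, repetitions and rerouting, with matching strategies for both players.
2. **A sharp barrier at every vocabulary size.** Theorem 2 shows that, without truncation, no choice of score function makes a bounded-repetition audit efficient against an informed provider.
3. **A simple attack.** The provider adds imaginary noise to its logits and samples from the real part of the softmax. Theorem 3 gives an explicit, exponentially small bound on the resulting bias.

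## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) use a kernel test with repeated prompts, and Cai et al. (2025) study evasion by randomized substitution. Zhu et al. (2025) analyze two perturbations of a Zipf law. Zhang et al. (2026) and Mei et al. (2026) detect substitution on a fraction of requests. Wu et al. (2026) consider vendors that classify probes. Chauvin et al. (2026) show that nearly tied tokens are sensitive detectors at low temperature, which anticipates the role of the margin below. Price et al. (2026) study distance estimation between autoregressive models. To our knowledge, earlier work does not determine the least rerouting needed by a provider that optimizes both its sampler and its routing rule.

**Sampling from noisy parameters.** Without rerouting, the provider faces a comparison of experiments (Le Cam, 1964). The closest general results are those of Lou et al. (2025). They transform a scalar Gaussian observation into samples from other families by truncating a signed inverse heat kernel. Seita et al. (2017) compute an approximate Gaussian deconvolution of the logistic law, which is our two-token, one-sample setting. Theorem 2 attains the optimal exponent with no dependence on dimension.

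**Borrowed tools.** Adding noise and extrapolating in its variance is due to Cook and Stefanski (1994). Imaginary noise is a known correction for measurement error (Stefanski, 1989; Novick and Stefanski, 2002). Residual sampling is used in speculative decoding (Leviathan et al., 2023). Our kernel for large k is a saddlepoint approximation in the sense of Daniels (1954).

## 3 Problem Formulation

**Models.** A *context* is a prompt together with the tokens generated so far. Each context has a parameter x ∈ ℝ^d. After division by the temperature, token j ∈ [V] has logit b_j + ⟨a_j, x⟩, where max |a_j − a_l| = 1. Write p(x) for the softmax of these logits.

A decoding rule keeps a nonempty set S(x) ⊂ [V] and samples from P_x, the law p(x) conditioned on S(x). We assume that S is locally constant on an open set 𝒰 of full measure, and that all contexts lie in 𝒰. For the usual rules this only excludes exact ties. Without truncation, P_x = p(x) and 𝒰 = ℝ^d.

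Let ā(x) and Σ(x) be the mean and covariance of a_j under j ∼ P_x. For y ∈ [V]^k, put

$$\ell_y(x)=\prod_{i=1}^k P_x(y_i),\qquad T(y)=\sum_{i=1}^k a_{y_i}.$$

**Adversarial model provider.** The substitute computes w = x + σG with G ∼ N(0, I_d). Every centered Gaussian logit error can be written this way, with σ² the largest error variance of a logit difference. The errors are independent across contexts and hidden from the auditor. They are drawn once, so a repeated context gives the same w.

The provider's only free information about x is w. It may *reroute* the context, which reveals x. It knows the test, remembers the past, and may answer in any way.

**Hypotheses.** Under the null, all tokens are drawn honestly from P_x. Under the alternative, they come from a provider as above. Probabilities include the draw of the hidden errors.

**Detector and objectives.** The auditor knows x for every context. An *(n, k)-audit* adaptively visits at most n contexts and observes at most k tokens at each. In the experiments of Zhu et al., RUT is a (3000, 1)-audit and the kernel baseline has k = 10. The *advantage* of an audit is its power minus its false-alarm probability.

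Ordinary traffic has x ∼ μ, where μ has a continuous positive density, also written μ. We write ℙ₀ for the honest law of (x, y), with x ∼ μ and y ∼ ℓ(x).

## 4 Method

### 4.1 Shifted Likelihood Test (SLT)

Suppose an honest answer is strong evidence for x over x + h, stronger than any the substitute typically supplies. A provider that produces such answers without rerouting will also produce them too often when the truth is x + h. SLT checks both frequencies.

Choose a ball B, shifts h₁, …, h_J, a slack ε > 0 and a threshold r₁. Put t_j = |h_j|²/(2σ²) and

$$A_j=\{(x,y):x\in B,\ \ell_y(x)>e^{(1+3\varepsilon)t_j}\ell_y(x+h_j)\},\qquad A_j'=\{(x+h_j,y):(x,y)\in A_j\}.$$

**Full test procedure.** Draw n independent contexts from ordinary traffic. Query each k times before moving to the next. Reject if either of the following holds.

- Fewer than r₁n of the observed pairs lie in ⋃_j A_j.
- For some j, more than s_j = n·exp(−(1 + 2ε)t_j) of the pairs lie in A′_j.

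### 4.2 Evasive Providers

A *kernel* is a function g(y | w) ≥ 0 with Σ_y g(y | w) ≤ 1. Put F_y(x) = 𝔼 g(y | x + σG).

On its first visit to a context, the associated provider draws a tuple y with probability g(y | w). With the remaining probability, it reroutes and draws y with probability proportional to (ℓ_y(x) − F_y(x))₊. It releases one entry of the tuple per visit.

**Lemma 1.** *Against this provider, every (n, k)-audit has advantage at most*

$$n\sup_{x\in\mathcal U}\sum_y\big(F_y(x)-\ell_y(x)\big)_+ .$$

*Proof.* The rerouting probability 1 − Σ_y F_y is at most Σ_y (ℓ_y − F_y)₊. So y has total probability at most ℓ_y where F_y < ℓ_y, and exactly F_y elsewhere. The tuple's total variation distance from ℓ(x) is therefore Σ_y (F_y − ℓ_y)₊. The tuple at a new context is independent of the past. Couple it optimally with an honest tuple and take a union bound over the n contexts. ∎

## 5 Results

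### 5.1 Detecting Selective Rerouting

Fix (a, b), S and μ. Let σ → 0 and n → ∞ with σ√(2 log n) → R ∈ [0, ∞]. We consider two regimes.

**Fixed k.** Define the margin of an answer, and the corresponding rate, by

$$D(x,y)=\inf\{|x'-x|:x'\in\mathcal U,\ \ell_y(x')=0\},\qquad q=\mathbb P_0\{D(x,y)<R\}.$$

The infimum of the empty set is ∞.

**Growing k, with kσ² → γ ∈ (0, ∞).** Define

$$v_R(x)=\sup_{x'\in\mathcal U,\ 0<|x'-x|<R}\frac{2\,\mathrm{KL}(P_x\|P_{x'})}{|x'-x|^2},\qquad q=\mu\{\gamma v_R>1\}.$$

For R = 0, use the limit v₀(x) = ‖Σ(x)‖, the largest eigenvalue of the Fisher information.

In both regimes q is nondecreasing in its parameters. Let q⁺ be its limit as the parameters decrease to the given values, with R = ∞ held fixed. By monotonicity, q⁺ = q for almost all parameter values.

**Theorem 1 (value of the audit game).** *The following hold in both regimes.*

*(a) Let r < q. With suitable parameters, SLT has false-alarm probability o(1). Uniformly over providers, the probability of passing SLT while rerouting at most rn contexts is o(1).*

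*(b) Let r > q⁺. For small σ, some provider reroutes an ordinary context with probability at most r, and every (n, k)-audit has advantage o(1) against it. If R = ∞, the advantage is exactly zero, however many contexts are visited.*

We give three consequences.

**Bounded repetitions.** Only zeros of the decoding rule force a positive rerouting rate. For small σ, SLT checks that forbidden answers are rare and that nearly forbidden answers occur often enough. No other statistic forces a larger limiting rate.

**A threshold at 4/σ².** Without truncation, KL(P_x‖P_{x+h}) is the centered log moment generating function of ⟨a_j, h⟩. Hoeffding's lemma gives v_∞ ≤ 1/4. So for γ < 4, vanishing rerouting evades unlimited audits perfectly.

Suppose instead that γ > 4 and the a_j are affinely independent. Then ‖Σ(x)‖ > 1/γ on a nonempty open set, where two tokens at distance 1 each have probability near 1/2. Hence q > 0 however slowly n grows.

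**Two tokens.** Let x be the log-odds, with no truncation. Then

$$v_0(x)=\frac1{4\cosh^2(x/2)},\qquad v_\infty(x)=\frac{\tanh(x/2)}{2x}.$$

The second formula is the inequality of Kearns and Saul (1998), with equality at x′ = −x. For γ = 8, a subexponential budget forces rerouting on |x| < 1.76…, and an unlimited budget forces it on |x| < 3.83….

### 5.2 Detecting Quantization at Any Vocabulary Size

For fixed k and no truncation, Theorem 1 gives q = 0. The next theorem is much stronger in this case, and its constants do not depend on V, d, a or b.

**Theorem 2.** *Fix k and assume no truncation.*

*(a) There are C, σ₀ > 0, depending only on k, such that for σ ≤ σ₀ some kernel of total mass one satisfies, for all x, w and y,*

$$\Big|\frac{F_y(x)}{\ell_y(x)}-1\Big|\le\epsilon_\sigma:=\exp\Big(-\frac{2\pi^2-C\sigma^{1/3}}{\sigma^2}\Big),\qquad \Big|\frac{g(y\mid w)}{\ell_y(w)}-1\Big|\le C\sigma^{5/3}.$$

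*This provider never reroutes, and every (n, k)-audit has advantage at most ϵ_σ√(n/2) against it. Rerouting with probability at most ϵ_σ makes the advantage zero for all n.*

*(b) The resulting constants, 2π² for rerouting and 4π² for queries, are optimal. Take two tokens with standard normal log-odds, and put δ = exp(−2π²(1 + σ⁻²)) and n = ⌈δ⁻²⌉. For small σ, some (n, 1)-audit has false-alarm probability at most 0.01. Any provider passes it while rerouting at most δn contexts with probability at most 0.01.*

The second inequality in (a) says that, once the errors are drawn, the provider essentially serves the substitute at every context. The audit fails because its few samples per context average over those errors.

A smaller exponent is available at the cost of one complex softmax. Draw a fresh G′ ∼ N(0, I_d) and sample token j with probability proportional to

$$\big(\operatorname{Re}p_j(w+i\sigma G')\big)_+ .\tag{1}$$

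If the softmax is undefined at this point, answer arbitrarily.

**Theorem 3.** *For σ ≤ 1/4 and all V, d, a, b and x, the law of this token is within (6/σ)·exp(−π²/(8σ²)) of p(x) in total variation.*

For example, at σ = 0.2 every (10⁹, 1)-audit has advantage below 0.0013. The samplers in Theorems 2 and 3 use only the noisy logits and their error covariance, which may vary with the context.

## 6 Conclusion

In the Gaussian model, the work that an audit can force on an informed provider has an explicit value. It is positive only through truncation boundaries or through repetition of order σ⁻². This identifies when a test with one query per prompt can be robust, and SLT attains the best limiting guarantee.

**Limitations and Future Work.** We assume Gaussian errors that are independent across contexts and hidden from the auditor, with covariance known to the provider. Real quantizers may violate each assumption, and we report no experiments. Theorem 1 holds in fixed dimension, and it only brackets the value where q jumps. We count rerouted contexts rather than running time, and we claim computational efficiency only for the sampler (1).

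## Appendix A. Analysis of the Audit Game

We use three elementary facts. The divergence KL(P_x‖P_{x′}) is continuous from 𝒰 × 𝒰 to [0, ∞]. On a ball inside 𝒰, it is the Bregman divergence of a log-partition function with Hessian Σ. Each log p_j is concave and 1-Lipschitz.

### A.1 Detection

**Lemma A.1.** *Let r₁ < q. There are fixed B, J and ε, and bounded shifts h_j, such that t_j → ∞ and s_j → ∞ for each j, and liminf ℙ₀(⋃_j A_j) > r₁.*

*Proof.* First let R > 0 and k be fixed. Suppose ℓ_y(x) > 0 and D(x, y) < R. Since S is locally constant, some rational h with 0 < |h| < R has ℓ_y(x + h) = 0.

Next let R > 0 and k grow. Suppose γv_R(x) > 1. By continuity, some rational h with 0 < |h| < R has x + h ∈ 𝒰 and γKL(P_x‖P_{x+h}) > |h|²/2. The law of large numbers gives

$$\sigma^2\log\frac{\ell_y(x)}{\ell_y(x+h)}\to\gamma\,\mathrm{KL}(P_x\|P_{x+h})$$

in probability, also when the limit is infinite.

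In both cases, continuity of measure lets us keep mass greater than r₁ with finitely many shifts, one ball and one sufficiently small ε. Decrease ε until (1 + 2ε)|h_j|² < R² for all j. Then s_j → ∞.

If R = 0, only growing k needs treatment. Take h = σ(log n)^{1/4}e, with e from a countable dense set of unit vectors. Then h → 0, t = √(log n)/2 → ∞ and s → ∞. The log-likelihood ratio has mean (γeᵀΣ(x)e + o(1))t and variance O(t). Apply Chebyshev's inequality and choose finitely many directions as before. ∎

**Proof of Theorem 1(a).** Take r < r₁ < q and the parameters of Lemma A.1. On B, the ratios μ(x + h_j)/μ(x) lie between positive constants c and C.

Under the null, the first rejection event has probability o(1) by Chebyshev's inequality. The definition of A_j gives ℙ₀(A′_j) ≤ C·exp(−(1 + 3ε)t_j). So the second event has probability o(1) by Markov's inequality.

Now fix any provider and condition on the past before round i. The probability that it answers y without rerouting is a kernel g_i(y | w) that does not depend on x. Let α_ij and β_ij be the conditional probabilities of a pair that is not rerouted and lies in A_j and A′_j, respectively.

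Replacing x by x + h_j multiplies the Gaussian density of w = x + σG by exp(⟨G, h_j⟩/σ − t_j). This factor is at least exp(−(1 + ε)t_j) outside an event of probability η_j = Φ(−ε√(t_j/2)) = o(1), where Φ is the standard normal distribution function. Therefore

$$\beta_{ij}\ge c\,e^{-(1+\varepsilon)t_j}(\alpha_{ij}-\eta_j).\tag{2}$$

Put δ = (r₁ − r)/(3J). Suppose the provider passes while rerouting at most rn contexts. Then some A_j contains at least 3δn pairs that were not rerouted. By Azuma's inequality, outside an event of probability o(1) this implies Σ_i α_ij ≥ 2δn. Then (2) gives

$$\sum_i\beta_{ij}\ge c\delta e^{\varepsilon t_j}s_j.\tag{3}$$

Let Z_j count the pairs in A′_j that were not rerouted. Passing requires Z_j ≤ s_j. Successive conditioning gives

$$\mathbb E\exp\Big(-Z_j+(1-e^{-1})\sum_i\beta_{ij}\Big)\le1 .$$

Hence (3) and Z_j ≤ s_j hold together with probability at most exp(s_j − (1 − e⁻¹)cδe^{εt_j}s_j) = o(1). None of these bounds depends on the provider. ∎

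### A.2 Evasion with Fixed k

We use the following Gaussian tail bound in fixed dimension:

$$\mathbb P(\sigma|G|\ge R')=o(1/n)\quad\text{for every fixed }R'>R.\tag{4}$$

**Proof of Theorem 1(b), fixed k.** If R < ∞, choose R′ > R with ℙ₀(D > R′) > 1 − r. Put

$$O_y=\{x\in\mathcal U:D(x,y)>R'\}.$$

If R = ∞, use the condition D = ∞ instead. Each O_y is open, and ℓ_y is positive on it. Choose compact sets K_y ⊂ O_y and ε > 0 with (1 − ε)ℙ₀(x ∈ int K_y) > 1 − r. Define

$$g(y\mid w)=(1-\varepsilon)\,\ell_y(w)\,\mathbf 1\{w\in K_y\}.$$

By Fatou's lemma, the rerouting probability is eventually below r.

We claim that, for small σ, F_y(x) ≤ ℓ_y(x) whenever ℓ_y(x) > 0. We may assume K_y is nonempty. Choose δ so that the closed 2δ-neighborhood of K_y lies in O_y, and let u = dist(x, K_y).

- If u ≤ δ, uniform continuity and positivity give F_y(x) ≤ (1 − ε + o(1))ℓ_y(x).
- If u > δ, then ℓ_y(x) ≥ Π_i p_{y_i}(x) ≥ c·e^{−ku}. Also F_y(x) ≤ ℙ(σ|G| ≥ u), which is smaller for small σ, uniformly in u > δ.

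This proves the claim.

If ℓ_y(x) = 0 and R < ∞, then dist(x, K_y) ≥ R′, so F_y(x) = o(1/n) by (4). If ℓ_y(x) = 0 and R = ∞, then K_y is empty and F_y = 0. There are finitely many y, so Lemma 1 completes the proof. ∎

### A.3 Evasion with Growing k

If R = ∞, the radii R₁ and R₂ below are also ∞.

**Lemma A.2.** *If r > q⁺, there are γ₁ > γ, R₁ > R and a compact K ⊂ 𝒰 such that μ(int K) > 1 − r and γ₁v_{R₁} ≤ 1 on K.*

*Proof.* Choose γ₂ > γ₁ > γ and R₂ > R₁ > R with μ{γ₂v_{R₂} ≤ 1} > 1 − r. Let x belong to this set. It suffices to show that γ₁v_{R₁}(u) ≤ 1 for all u near x. Inner regularity and a finite cover by balls then give K.

Since ‖Σ(x)‖ ≤ 1/γ₂, we have ‖Σ‖ ≤ 1/γ₁ on some ball around x inside 𝒰. For u and x′ in this ball, Taylor's theorem gives KL(P_u‖P_{x′}) ≤ |x′ − u|²/(2γ₁).

Now let x′ ∈ 𝒰 lie outside the ball, with |x′ − u| < R₁. For u near x we have |x′ − x| < R₂. So KL(P_x‖P_{x′}) is finite and S(x) ⊂ S(x′). On S(x) we have |log P_{x′}(j)| ≤ C(1 + |x′ − x|). Hence

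$$\mathrm{KL}(P_u\|P_{x'})\le\frac{|x'-x|^2}{2\gamma_2}+C|u-x|\,(1+|x'-x|).$$

Because |x′ − x| is bounded below, this is at most |x′ − u|²/(2γ₁) for u close to x, uniformly in x′. ∎

Put δ = (R₁ − R)/2, or δ = 1 if R = ∞. Define

$$W_y(u)=u+\sigma^2\big(T(y)-k\bar a(u)\big),\qquad H(u)=I-k\sigma^2\Sigma(u).$$

The Jacobian of W_y is H, which is uniformly positive definite on K for small σ. Set

$$g_0(y\mid w)=\sum_{\substack{u\in K:\ W_y(u)=w\\ |u-w|\le\delta}}\ell_y(u)\,e^{|w-u|^2/(2\sigma^2)}\,\det H(u)^{-1/2}.$$

The sum is finite, since K is compact and W_y is locally injective there.

**Lemma A.3.** *Uniformly in x ∈ 𝒰 and y,*

$$\mathbb E\big[g_0(y\mid x+\sigma G);\ \sigma|G|<R_1-\delta\big]\le(1+o(1))\,\ell_y(x).$$

*Proof.* Every contributing u has |x − u| < R₁. Write h = x − u. At w = W_y(u),

$$\frac{|w-u|^2-|w-x|^2}{2\sigma^2}=\langle T(y)-k\bar a(u),h\rangle-\frac{|h|^2}{2\sigma^2}.$$

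By Lemma A.2, KL(P_u‖P_x) is finite, so S(u) ⊂ S(x). On S(u), the function log(P_x(j)/P_u(j)) equals ⟨a_j, h⟩ plus a constant. Averaging under P_u identifies the constant:

$$\log\frac{P_x(j)}{P_u(j)}=\langle a_j-\bar a(u),h\rangle-\mathrm{KL}(P_u\|P_x).\tag{5}$$

Change variables from w to u by the area formula. Tuples outside S(u)^k contribute zero. Using the two displays, the expectation is at most ℓ_y(x) times

$$(2\pi\sigma^2)^{-d/2}\int_{u\in K,\ |h|<R_1}\det H(u)^{1/2}\exp\Big(k\,\mathrm{KL}(P_u\|P_x)-\frac{|h|^2}{2\sigma^2}\Big)\,du .$$

The exponent is at most −c|h|²/σ², because kσ² → γ < γ₁. So the region |h| > Mσ contributes an amount that tends to zero as M → ∞, uniformly in x and small σ.

On |h| ≤ Mσ, the segment from u to x lies in 𝒰. There the exponent is −hᵀH(x)h/(2σ²) + o(1) and H(u) = H(x) + o(1), uniformly. The corresponding Gaussian integral over all of ℝ^d equals one. ∎

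**Lemma A.4.** *If w → x ∈ int K as σ → 0, then liminf Σ_y g₀(y | w) ≥ 1.*

*Proof.* Let H_* = I − γΣ(x). Draw y ∼ ℓ(w) and put ζ = σ(T(y) − kā(w)). The central limit theorem for bounded summands gives ζ ⇒ N(0, I − H_*).

With u = w + σt, the equation W_y(u) = w reads

$$t=-\zeta+k\sigma\big(\bar a(w+\sigma t)-\bar a(w)\big).$$

For |ζ| ≤ M and small σ, the right side is a contraction of a fixed ball, since kσ²‖Σ‖ is bounded away from one on K. Its fixed point is t = −H_*⁻¹ζ + o(1).

By (5), the corresponding term of g₀(y | w)/ℓ_y(w) is

$$\det H_*^{-1/2}\exp\Big(\langle\zeta,t\rangle+\tfrac12t^\top H_*t+o(1)\Big)=\det H_*^{-1/2}\exp\Big(-\tfrac12\zeta^\top H_*^{-1}\zeta+o(1)\Big).$$

Under N(0, I − H_*), the mean of exp(−ζᵀH_*⁻¹ζ/2) is

$$\det\big(I+(I-H_*)H_*^{-1}\big)^{-1/2}=\det H_*^{1/2}.$$

All other terms are nonnegative. Let σ → 0 and then M → ∞. ∎

**Proof of Theorem 1(b), growing k.** Choose ε > 0 with (1 − ε)μ(int K) > 1 − r, and use the kernel

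$$g(y\mid w)=\frac{(1-\varepsilon)\,g_0(y\mid w)}{\max\{1,\sum_{y'}g_0(y'\mid w)\}}.$$

By Lemma A.4 and Fatou's lemma, its rerouting probability is eventually below r. By Lemma A.3, for small σ and all x,

$$\sum_y\big(F_y(x)-\ell_y(x)\big)_+\le\mathbb P(\sigma|G|\ge R_1-\delta).$$

This is o(1/n) by (4), and it is zero when R = ∞. Apply Lemma 1. ∎

## Appendix B. Analysis at Any Vocabulary Size

There is no truncation in this appendix, and C depends only on k.

We use Gaussian isoperimetry (Borell, 1975) in the following form. If X is an L-Lipschitz function of a standard Gaussian vector and ℙ(X ≤ c) ≥ 1/2, then ℙ(X > c + Lr) ≤ Φ(−r) for r ≥ 0. The same holds on Wiener space with the Cameron–Martin norm. A standard consequence is ‖X − 𝔼X‖_l ≤ CL√l for l ≥ 1.

### B.1 The Optimal Exponent

Fix x and y. Put

$$f(u)=\frac{\ell_y(x+u)}{\ell_y(x)},\qquad f_s(u)=\mathbb Ef(u+\sqrt s\,G),\qquad\psi(s)=f_s(0).$$

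The next lemma bounds the derivatives of ψ almost as if the dimension were one. The idea is to split a Gaussian direction into a typical part and a remainder whose length has a one-dimensional Gaussian tail.

**Lemma B.1.** *Let 2 ≤ α < π, κ = cos(α/2), 0 < s ≤ 1, j ≥ 1 and ρ ≥ max{α, √(2js)}. Then*

$$\frac{|\psi^{(j)}(s)|}{j!}\le Cj\,\kappa^{-k}\exp\Big(k\rho+\frac{(\rho-\alpha)^2}{2s}\Big)\Big[\Big(\frac{2j}{e\rho^2}\Big)^j+\Big(\frac{C\rho}{\kappa}\Big)^{2j}\Big].$$

*Proof.* **Step 1: complex derivatives.** For real u and v, define

$$\Theta(u,v)=1+\max_{i\le k}\ \log\sum_lp_l(x+u)\,e^{|\langle a_l-a_{y_i},v\rangle|}.$$

This is 1-Lipschitz in u, because the gradient of each logarithm is a difference of two averages of the a_l. For real Y, complex t and a token c,

$$p_c(x+u+iY+tv)=\frac{p_c(x+u)}{\sum_lp_l(x+u)\,e^{i\langle a_l-a_c,Y\rangle}\,e^{t\langle a_l-a_c,v\rangle}}.$$

Let |Y| ≤ α and let c be an entry of y. The phases ⟨a_l − a_c, Y⟩ lie in an interval of length α. So at t = 0 the denominator has modulus at least κ. For |t| ≤ κ/(4Θ), Jensen's inequality shows that it changes by at most e^{|t|Θ} − 1 ≤ κ/2. Cauchy's estimate gives

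$$\frac{|\partial_v^lf(u+iY)|}{l!}\le(2/\kappa)^kf(u)\,\big(4\Theta(u,v)/\kappa\big)^l.\tag{6}$$

**Step 2: typical directions.** Let G′ be an independent standard Gaussian vector. Jensen's inequality gives 𝔼Θ(u, G′) ≤ 1 + k log(2√e) ≤ 3k. By Markov's inequality, the closed set

$$\mathcal V=\{v:\mathbb E\,\Theta(\sqrt s\,G,v)\le6k\}$$

has Gaussian measure at least 1/2. Write G′ = h + v, with v a nearest point of 𝒱. Isoperimetry and Stirling's formula give

$$\mathbb E|h|^{2j}\le(2j-1)!!\le\sqrt2\,(2j/e)^j.\tag{7}$$

Fix v ∈ 𝒱, a real X with |X| ≤ ρ, and 1 ≤ l ≤ 2j. Concentration gives

$$\|\Theta(\sqrt s\,G+X,v)\|_{2l}\le\rho+6k+C\sqrt{sl}\le C\rho.$$

Log-concavity gives f(u) ≤ exp⟨∇f(0), u⟩ with |∇f(0)| ≤ k. Hence ‖f(√s G + X)‖₂ ≤ Ce^{kρ}.

**Step 3: the remaining direction.** Write h = |h|ω with ω a unit vector. For real z, put

$$Q_l(z)=\mathbb E\,\partial_v^lf(\sqrt s\,G+z\omega)/l!.$$

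As a Gaussian convolution, Q_l extends to an entire function. The Gaussian shift formula and analytic continuation give, for |Im z₁| ≤ α and real η,

$$Q_l(z_1+i\eta)=\mathbb E\Big[\frac{\partial_v^lf(\sqrt s\,G+z_1\omega)}{l!}\,e^{i\eta\langle\omega,G\rangle/\sqrt s+\eta^2/(2s)}\Big].$$

Every z with |z| ≤ ρ has this form with |η| ≤ ρ − α and |Re z₁| ≤ ρ. By (6), Step 2 and Cauchy–Schwarz, on this disc

$$|Q_l(z)|\le M\,(C\rho/\kappa)^l,\qquad M=C\kappa^{-k}e^{k\rho+(\rho-\alpha)^2/(2s)}.$$

The binomial formula and a second Cauchy estimate now give

$$\frac{|\partial_{G'}^{2j}f_s(0)|}{(2j)!}=\Big|\sum_{l=0}^{2j}|h|^{2j-l}\frac{Q_l^{(2j-l)}(0)}{(2j-l)!}\Big|\le M(2j+1)\Big[\Big(\frac{|h|}\rho\Big)^{2j}+\Big(\frac{C\rho}\kappa\Big)^{2j}\Big].$$

By the heat equation and the Gaussian moment formula,

$$\frac{\psi^{(j)}(s)}{j!}=\frac{\mathbb E\,\partial_{G'}^{2j}f_s(0)}{(2j)!}.$$

Take expectations and use (7). ∎

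**Proof of Theorem 2(a).** Set

$$L=\sigma^{-1/3},\quad\alpha=\pi-\frac1L,\quad s_0=L\sigma^2,\quad\rho_*=\alpha(2L-1),\quad m=\Big\lfloor\frac{\rho_*^2}{2s_0}\Big\rfloor .$$

Then 1/κ = O(L). For ρ ≤ ρ_* and small σ,

$$s_0(C\rho/\kappa)^2=O(L^5\sigma^2)\le1/e.\tag{8}$$

Define

$$g(y\mid w)=\sum_{j<m}\frac{(-s_0)^j}{j!}\,\partial_s^j\,\mathbb E\,\ell_y(w+\sqrt s\,G)\Big|_{s=s_0-\sigma^2}.$$

Since Σ_y ℓ_y = 1, we have Σ_y g(y | w) = 1.

*Positivity.* Divide by ℓ_y(w) and apply Lemma B.1 with base point w and s = s₀(1 − 1/L).

For j ≥ 1 with 2js₀ ≤ 4, use the lemma with both α and ρ replaced by 2. The j-th term is at most Cj[js₀e^{−j} + (Cs₀)^j], and these terms sum to O(s₀). The same choice gives |ψ′| ≤ C on (0, 1], so the term j = 0 equals 1 + O(s₀).

For 2js₀ > 4, take ρ = max{α, √(2js₀)} ≤ ρ_*. By (8), the j-th term is at most

$$\exp\Big(O(L)-j+\frac{(\rho-\alpha)^2}{2s}\Big).$$

If ρ = α, the exponent is at most O(L) − 2/s₀. Otherwise

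$$-j+\frac{(\rho-\alpha)^2}{2s}=\frac1{2s_0}\Big[\frac{L}{L-1}(\rho-\alpha)^2-\rho^2\Big].$$

The bracket is convex in ρ and equals −α² at both ρ = α and ρ = ρ_*. So the same bound holds. These terms sum to at most m·exp(O(L) − 2/s₀) = o(s₀).

Thus g(y | w) = (1 + O(σ^{5/3}))ℓ_y(w), which is positive for small σ.

*Bias.* Now use base point x. The semigroup property gives

$$\frac{F_y(x)}{\ell_y(x)}=\sum_{j<m}\frac{(-s_0)^j}{j!}\,\psi^{(j)}(s_0).$$

This is the Taylor approximation of ψ(0) = 1 about s₀. Its error is at most

$$\int_0^{s_0}m\,s^{m-1}\frac{|\psi^{(m)}(s)|}{m!}\,ds.$$

Apply Lemma B.1 with j = m and ρ = max{α, √(2ms)}. By (8), s^m times the bracket in the lemma is at most s·e^{−m}(m + 1/s₀). The integrand is therefore at most

$$\exp\Big(O(L)-m+\big(\sqrt m-\alpha/\sqrt{2s}\,\big)_+^2\Big).$$

This is nondecreasing in s. Since √(2ms₀) = ρ_* + O(1), the exponent at s₀ is

$$O(L)-\frac{2\alpha\sqrt{2ms_0}-\alpha^2}{2s_0}=-\frac{2\pi^2-O(1/L)}{\sigma^2}.$$

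This proves the bound ϵ_σ.

*Audits.* Each tuple has χ² divergence, and hence KL divergence, at most ϵ_σ² from the honest tuple. The chain rule and Pinsker's inequality bound the advantage by ϵ_σ√(n/2). Finally, the kernel g/(1 + ϵ_σ) satisfies F ≤ ℓ, so Lemma 1 gives advantage zero. ∎

**Proof of Theorem 2(b).** Let φ be the standard normal density. Put t = 2π(1 + σ⁻²), so that δ = e^{−πt}. Use the score Z = sin(tx)·1{y = 1}.

The logistic function has residue 1 at iπ and period 2πi. Moving the contour to Im x = 2π gives

$$\mathbb E_0Z=\operatorname{Im}\int\frac{e^{itx}\varphi(x)}{1+e^{-x}}\,dx=\sqrt{2\pi}\,e^{\pi^2/2}\,\delta+O(\delta^2)\ge300\,\delta$$

for small σ.

Given w, the variable x is Gaussian with variance σ²/(1 + σ²). Hence |𝔼[e^{itx} | w]| = δ. For any provider and any past, Z·1{not rerouted} therefore has conditional mean at most δ. If at most δn contexts are rerouted, they add at most δ to the average score.

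Reject when the average is below 150δ. Since nδ² ≥ 1, the Azuma–Hoeffding inequality bounds both error probabilities by 0.01. ∎

### B.2 Imaginary Noise

For z = X + iY ∈ ℂ^d, define

$$\chi(z)=\sum_jp_j(X)\,e^{i\langle a_j,Y\rangle},\qquad\theta(z)=2\arccos|\chi(z)|,\qquad\lambda(z)=-\log|\chi(z)|.$$

Then p_j(z) = p_j(X)e^{i⟨a_j,Y⟩}/χ(z), so ‖p(z)‖₁ = 1/|χ(z)|.

**Lemma B.2.** *The function θ is 1-Lipschitz on ℝ^{2d}. Where χ ≠ 0, we have Δλ ≤ 1/2.*

*Proof.* Let Λ be the log-partition function. Locally, λ = Λ(X) − Re Λ(z). The second term is harmonic, so Δλ = tr Σ(X). This is half the mean squared distance between two independent draws of a_j, so it is at most 1/2.

The Cauchy–Riemann equations give

$$|\nabla\lambda|=|\nabla\Lambda(z)-\nabla\Lambda(X)|=\frac{\big|\operatorname{Cov}_{p(X)}\big(a_j,e^{i\langle a_j,Y\rangle}\big)\big|}{|\chi|}.$$

We have ‖Σ‖ ≤ 1/4. Cauchy–Schwarz, applied to the real and imaginary parts, bounds the numerator by √(1 − |χ|²)/2. Thus |∇λ| ≤ tan(θ/2)/2 = dλ/dθ. It follows that |∇θ| ≤ 1 wherever 0 < θ < π. Since θ is continuous with values in [0, π], it is 1-Lipschitz. ∎

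**Proof of Theorem 3.** Let z_t = x + B_t + iB′_t for independent standard Brownian motions B and B′. Then z_{σ²} has the law of w + iσG′.

Stop the process when θ first reaches 2σ, or at time σ². By Itô's formula and Lemma B.2, the expected value of λ at that time is at most σ²/4. Since λ ≥ θ²/8, we get

$$\mathbb P\Big(\sup_{t\le\sigma^2}\theta(z_t)\ge2\sigma\Big)\le\tfrac12 .$$

This supremum is σ-Lipschitz in the Cameron–Martin norm. Let τ be the first time that θ = 2π/3, equivalently |χ| = 1/2. Since 2π/3 − 2σ > π/2, isoperimetry gives

$$\mathbb P(\tau\le\sigma^2)\le\tfrac12e^{-\pi^2/(8\sigma^2)}.$$

Until time τ, the function p is holomorphic along the path and ‖p(z_t)‖₁ ≤ 2. So p(z_{t∧τ}) is a bounded martingale, and

$$p(x)=\mathbb E\operatorname{Re}p(z_{\tau\wedge\sigma^2}).$$

Let ν = Re p(z_{σ²}), whose entries sum to one. We compare the sampling law (1) with Re p(z_{τ∧σ²}). If τ ≤ σ², half their ℓ¹ distance is at most 3/2. Otherwise it equals

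$$\|\nu_-\|_1\le2\sum_jp_j(w)\,\mathbf 1\{\nu_j<0\}.$$

The event ν_j < 0 means that Σ_l p_l(w) cos(σ⟨a_j − a_l, G′⟩) < 0. The function r ↦ cos(min{√r, π}) is convex and lies below cos √r. By Jensen's inequality, the event therefore forces

$$Q:=\sum_lp_l(w)\langle a_j-a_l,G'\rangle^2>\frac{\pi^2}{4\sigma^2}.$$

Given w, convexity gives 𝔼e^{cQ} ≤ (1 − 2c)^{−1/2} for 0 ≤ c < 1/2. Chernoff's bound yields ℙ(Q > r | w) ≤ √(er)·e^{−r/2} for r ≥ 1.

Combining the two cases, the total variation distance is at most

$$\Big(\frac{\pi\sqrt e}{\sigma}+\frac34\Big)e^{-\pi^2/(8\sigma^2)}\le\frac6\sigma\,e^{-\pi^2/(8\sigma^2)}.\qquad∎$$
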